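\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\var}{\operatorname{var}}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\textbf{Run sizes for conditional models with many conditional factors}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study two-level experiments with $n$ factors, any number of which are conditional, each on at most $d$ unconditional factors.
All unconditional and conditional main effects are to be estimated without bias from two-factor interactions.
For large fixed $d$, the number of runs that a regular design needs in the worst case is shown to be $n^{2-(2+o(1))/d}$.
For $d\geq\ln n$ it is of order $n^2$, as for a design of resolution V.
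In contrast, we construct nonregular designs with $dn\exp\{O(\sqrt{\ln n})\}$ runs for every conditioning structure.
Their variances exceed those of an orthogonal design of the same size by a factor of at most $(1+\varepsilon)(d+1)/2$.
Insisting on a regular design can therefore almost square the run size.
\end{abstract}

\section{Introduction}
In many two-level experiments, the effect of one factor is best described separately at each level of another.
\citet{Wu15} advocated such conditional main effects.
\citet{SuWu17} and \citet{MakWu19} developed methods of analysis in which a factor may be conditional on several others.
Design theory is less advanced.
\citet{MWC17} introduced minimum aberration for one pair of conditional and conditioned factors, and \citet{Chang19} treated two pairs.
The latter paper noted that the effect hierarchy depends on the prior when there are more pairs, and it left nonregular designs for future work.

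These criteria measure the bias that interactions cause in the main effects.
A basic question, which needs no ordering among the interactions, is how many runs it takes to remove the bias due to two-factor interactions altogether.
For regular designs, this is the classical problem of making a prescribed set of two-factor interactions clear.
\citet{WuChen92} and \citet{Gromping12} gave methods for searching catalogues.
\citet{KTW05} studied the sets determined by a division of the factors into two groups.
\citet{TMIW02} bounded the number of clear interactions when their positions are not prescribed.
To our knowledge, the order of the run size has not been determined for general sparse sets.
With $n$ factors and about $dn$ prescribed interactions, the elementary bounds are of orders $dn$ and $n^2$.

We show that the answer is near one end of this range for regular designs and near the other end for nonregular designs.
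Let $R(n,d)$ be the run size that a regular design needs in the worst case when each conditional factor has at most $d$ conditioned factors.
Theorems \ref{Thm: lower} and \ref{Thm: upper} imply that, for every $\delta>0$,
\begin{align}\label{Eq: main}
n^{2-2/d}\leq R(n,d)\leq n^{2-(2-\delta)/d}
\qquad\text{if } d\geq d_0(\delta) \text{ and } n\geq n_0(\delta,d).
\end{align}
Theorem \ref{Thm: nonregular} shows that $dn^{1+o(1)}$ runs suffice for a nonregular design, with a loss of efficiency that does not grow with $n$.

The lower bound is a counting argument of the kind used for universal graphs \citep{BCEGS82} and for labellings in which the edges of a graph have distinct sums \citep{BP05}.
Our requirement is stronger than the latter, since the sum on an edge must also differ from the sums on nonedges.
The main work is the matching construction.
It places the prescribed interactions in alias sets that other interactions rarely occupy, in the spirit of the niveau sets of \citet{Ruzsa91}.
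The nonregular designs use the sphere construction of \citet{Behrend46}.
See \citet{Yekhanin26} for a related contrast between linear and nonlinear codes.

Section \ref{Sec: model} sets up the model.
The lower and upper bounds for regular designs are proved in Sections \ref{Sec: lower} and \ref{Sec: upper}.
Section \ref{Sec: nonregular} constructs the nonregular designs, and Section \ref{Sec: remarks} states what remains open.

\section{Parametrization and clear designs}\label{Sec: model}
\subsection{Parametrization}
Consider factors $F_1,\ldots,F_n$ with levels $\xi_1,\ldots,\xi_n\in\{-1,1\}$.
The observations are uncorrelated, with variance $\sigma^2$ and expectation
\begin{align}\label{Eq: model}
\theta_0+\sum_{i}\theta_i\xi_i+\sum_{i<j}\theta_{ij}\xi_i\xi_j .
\end{align}
Thus all two-factor interactions may be present, and those of higher order are absent.
We write $\theta_{ji}=\theta_{ij}$.

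A \emph{conditioning structure of order $d$} consists of a partition $\{1,\ldots,n\}=P\cup C$ and, for each $j\in C$, a set $T_j\subseteq P$ with $1\leq|T_j|\leq d$.
The factors in $C$ are conditional, and $T_j$ lists the conditioned factors of $F_j$.
Traditional factors are the members of $P$ that lie in no $T_j$.
The effects of interest are the unconditional main effects $\theta_i$, $i\in P$, and the conditional main effects
\begin{align*}
\beta_{j|i\pm}=(\theta_j\pm\theta_{ij})/\sqrt2,\qquad j\in C,\ i\in T_j .
\end{align*}
For one or two disjoint pairs, these are the main effects in \citet{MWC17} and \citet{Chang19}.
They are all estimable if and only if $\theta_1,\ldots,\theta_n$ and all $\theta_{ij}$ with $i\in T_j$ are estimable.

\subsection{Clear designs}
A regular design with $N=2^r$ runs is specified by vectors $b_1,\ldots,b_n\in\F_2^r$.
In the run indexed by $t\in\F_2^r$, factor $F_i$ has level $(-1)^{t\cdot b_i}$.
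We do not require the vectors to span $\F_2^r$, so replicates of smaller designs are included.
The mean, the main effects and the interactions correspond to $0$, $b_i$ and $b_i+b_j$.
Two columns of the model matrix are equal if their vectors are equal, and orthogonal otherwise.
Hence a coefficient in (\ref{Eq: model}) is estimable exactly when no other coefficient has the same vector.
Such an effect is called \emph{clear}.

We call the design clear if all main effects and all $F_iF_j$ with $i\in T_j$ are clear.
Then $R(n,d)$ is the least $N$ such that every conditioning structure of order $d$ on $n$ factors has a clear regular design with at most $N$ runs.

\begin{lem}\label{Lem: labels}
Let $x_i$, $i\in P$, and $y_j$, $j\in C$, be vectors in $\F_2^s$.
Suppose that
\begin{align}\label{Eq: unique}
x_i+y_j=x_u+y_l,\quad j,l\in C,\ i\in T_j,\ u\in P
\quad\Longrightarrow\quad (u,l)=(i,j),
\end{align}
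and that the $x_i$ are distinct.
Then a clear regular design with $2^{s+2}$ runs exists.
\end{lem}
\begin{proof}
Taking $u=i$ in (\ref{Eq: unique}) shows that the $y_j$ are distinct.
Put $b_i=(x_i,1,0)$ for $i\in P$ and $b_j=(y_j,0,1)$ for $j\in C$.
The vectors of the main effects are distinct and end in $10$ or $01$.
Those of the interactions between $P$ and $C$ end in $11$, and all others end in $00$.
The claim follows from (\ref{Eq: unique}).
\end{proof}

Choosing the $x_i$ and the $y_j$ in complementary subspaces gives a design with at most $16|P||C|$ runs.
Hence $R(n,d)\leq4n^2$ for every $d$.

\section{Regular designs: a lower bound}\label{Sec: lower}
The design just described makes every interaction between $P$ and $C$ clear.
The first theorem shows that, for a typical structure, little can be saved by asking for only $d$ interactions per conditional factor.

\begin{thm}\label{Thm: lower}
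Let $|P|=m\geq d$, $|C|=k\geq1$ and $n=m+k$.
Choose the $T_j$ independently and uniformly among the $d$-subsets of $P$.
With probability at least $1-2^{-dk}$, every clear regular design has more than
$\frac12(km)^{dk/(dk+n)}$ runs.
Consequently,
\begin{enumerate}
\item[(a)] $R(n,d)\geq n^{2d/(d+1)-o(1)}$ for fixed $d$ as $n\to\infty$;
\item[(b)] $R(n,d)\geq cn^2$ for $d\geq\ln n$ and large $n$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{thm}
\begin{proof}
Let $N=2^r$ be the largest power of two not exceeding $\frac12(km)^{dk/(dk+n)}$.
If there is none, there is nothing to prove.
A smaller clear design can be replicated, so it suffices to consider vectors in $\F_2^r$.

Fix $b_1,\ldots,b_n$.
For $j\in C$, let $e_j$ be the number of $i\in P$ for which $F_iF_j$ is clear.
Clear interactions have distinct vectors, so $\sum_je_j\leq N$.
By the inequality of arithmetic and geometric means, the probability that this design is clear is at most
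\begin{align*}
\prod_{j\in C}\binom{e_j}{d}\Big/\binom{m}{d}
\leq\prod_{j\in C}\Big(\frac{e_j}{m}\Big)^d
\leq\Big(\frac{N}{km}\Big)^{dk}.
\end{align*}
There are $N^n$ choices of the vectors, and $N^{n+dk}(km)^{-dk}\leq2^{-n-dk}$.
This proves the first assertion.

For (a), take $m=\lceil n/\ln n\rceil$, so that $km=n^{2-o(1)}$ and $n/k\to1$.
For (b), since $R(n,d)$ is nondecreasing in $d$, we may take $d=\lceil\ln n\rceil$.
With $m=\lfloor n/2\rfloor$, the exponent $dk/(dk+n)$ is at least $1-2/d$, and $(km)^{2/d}\leq e^4$.
\end{proof}

The exponent in (a) is $4/3$ for $d=2$ and $3/2$ for $d=3$, although the number of effects of interest is linear in $n$.
The bound remains valid if higher-order interactions are added to (\ref{Eq: model}).

The argument also covers designs whose columns are selected from a given Hadamard matrix of order $N$, provided that clear is taken to mean orthogonal to all other columns of the model matrix.
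Indeed, there are again at most $N^n$ selections, and orthogonality gives $\sum_je_j\leq N$.

\section{Regular designs: a matching construction}\label{Sec: upper}
Since $2d/(d+1)>2-2/d$, Theorem \ref{Thm: lower} gives the left side of (\ref{Eq: main}).
The next result gives the right side.

\begin{thm}\label{Thm: upper}
For every $\delta>0$ there is $d_0$ with the following property.
If $d\geq d_0$ and $n$ is sufficiently large in terms of $\delta$ and $d$, then every conditioning structure of order $d$ on $n$ factors has a clear regular design with at most $n^{2-(2-\delta)/d}$ runs.
\end{thm}

The labels in Lemma \ref{Lem: labels} will be strings of short blocks.
In each block, the sum of two unrelated labels is zero somewhat too often.
Sums with few zero blocks are therefore rare, and each conditional factor chooses its label so that all of its prescribed sums are rare.

\subsection{A single block}
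Fix $0<\varepsilon<1/100$, and let $d$ be large in terms of $\varepsilon$.
Put $\varphi(\gamma)=\gamma-\ln(1+\gamma)$.
Let $M=2^a$ be the largest power of four with $(1-\varepsilon)M\ln M\leq\varphi(1)d$.
Define $\gamma\in(0,1]$ and $w$ by
\begin{align}\label{Eq: gamma}
d\varphi(\gamma)=(1-\varepsilon)M\ln M,\qquad w=\lceil M^{\varepsilon/2}\rceil .
\end{align}
By the maximality of $M$, we have $\varphi(\gamma)\geq\varphi(1)/5>0.06$ for large $d$.
In particular, $d/M$ is of order $\ln M$.
Also $M\ln M\leq d$.

Let $A\subset\F_2^a$ be the zero set of $z_1z_2+z_3z_4+\cdots+z_{a-1}z_a$.
This is the classical Hadamard difference set.
If $g$ equals $1$ on $A$ and $-1$ elsewhere, then $\sum_xg(x)=\sqrt M$ and $\sum_xg(x)g(x+z)=0$ for $z\neq0$.
Therefore
\begin{align}\label{Eq: diffset}
|A|=\frac{M+\sqrt M}{2},\qquad |A\cap(A+z)|=\frac{M+2\sqrt M}{4}\quad(z\neq0).
\end{align}
Let $\nu$ be the mixture of the uniform distributions on $A$ and on $\F_2^a$, with weights $\gamma$ and $1-\gamma$.
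No point has $\nu$-probability greater than $(1+\gamma)/M$.

Draw $X_1,\ldots,X_d$ independently from $\nu$.
The \emph{load} of a point is the number of draws equal to it.
Let $Q$ consist of $w$ points of $A$ with the smallest loads, with ties broken uniformly at random.
Finally, draw $Y$ uniformly from $Q$.

\begin{lem}\label{Lem: block}
For sufficiently large $d$, the following statements hold.
\begin{enumerate}
\item[(a)] $\Pr(X_1\in Q)\leq(1+\varepsilon)w/M$.
\item[(b)] Each of $X_1$, $Y$ and $X_1+Y$ takes any given value with probability at most $2/M$.
\item[(c)] If $X$ has distribution $\nu$ and is independent of $Y$, then
\[
\Pr(X+Y=0)\leq\frac{1+\gamma}{M},\qquad
\Pr(X+Y=z)=\frac1M\Big\{1-\frac{\gamma}{(\sqrt M+1)^2}\Big\}\quad(z\neq0).
\]
\end{enumerate}
\end{lem}
\begin{proof}
For (a), put $h=\lfloor d/M\rfloor$ and $\rho=(1+\gamma)/M$.
Let $W$ count the points of $A$ with load at most $h$.
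Each load is binomial with $d$ trials and success probability at most $\rho$.
As $d\to\infty$, we have $h^2/d\to0$ and $d\rho^2\to0$.
Stirling's formula and (\ref{Eq: gamma}) give
\begin{align*}
E(W)\geq|A|\binom dh\rho^h(1-\rho)^{d-h}
=|A|\exp\{-h\varphi(\gamma)+O(\ln h)\}=M^{\varepsilon-o(1)}.
\end{align*}
The load of one point, conditional on the load of another, is stochastically decreasing in the latter.
The indicators counted by $W$ thus have nonpositive covariances, and $\var(W)\leq E(W)$.
By Chebyshev's inequality, $\Pr(W<w)\leq\varepsilon$ for large $d$.
The total load of $Q$ is at most $wd/M$ when $W\geq w$, and it never exceeds $wd/|A|\leq2wd/M$.
Its expectation is $d\Pr(X_1\in Q)$, which proves (a).

For (b), note that the whole experiment is invariant under permutations of $A$.
Hence $Y$ is uniform on $A$, and the claims for $X_1$ and $Y$ follow.
By the same invariance, given $X_1=x$, the variable $Y$ takes any value other than $x$ with probability at most $1/(|A|-1)\leq2/M$.
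Finally, $\Pr(Y=X_1)=\Pr(X_1\in Q)/w\leq2/M$ by (a).

For (c), use the uniformity of $Y$ and (\ref{Eq: diffset}), which gives
$|A\cap(A+z)|/|A|^2=M^{-1}\{1-(\sqrt M+1)^{-2}\}$ for $z\neq0$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm: upper}}
Take $\varepsilon<\min(1/100,\delta/144)$.
Fix $d$ so large that Lemma \ref{Lem: block} holds and
\begin{align*}
d\geq9/\varepsilon,\qquad a\geq10,\qquad \varepsilon^2w\geq12,\qquad
(M-2)/(\sqrt M+1)^2\geq1-\varepsilon .
\end{align*}
From now on $n$ is large.
Implied constants depend on $\varepsilon$ and $d$, but not on the conditioning structure.
Let $L$ be the largest integer with $M^L\leq n^{2-\varepsilon}$, and put
\begin{align*}
S=M^L,\qquad \kappa=\frac{1-71\varepsilon}{d},\qquad
\Lambda=2n^2S^{-1-\kappa},\qquad D=n^{3/d},\qquad \omega=(2/M)^L .
\end{align*}
Since $n^{2-\varepsilon}/M\leq S\leq n^{2-\varepsilon}$ and $S^\kappa\leq n^{2/d}$, we have
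\begin{align}\label{Eq: sizes}
\frac LM\geq\frac{\ln n}{d},\qquad \omega\leq n^{-7/4},\qquad
\frac D\Lambda\leq n^{-4/d},\qquad \frac{2dn^2}{DS}\leq\Lambda .
\end{align}
Labels are vectors in $(\F_2^a)^L$, a space with $S$ elements.

\medskip
\noindent\textbf{Step 1: random labels.}
Call $i\in P$ \emph{heavy} if it belongs to more than $D$ of the sets $T_j$, and \emph{light} otherwise.
There are at most $dn/D$ heavy factors.
Choose all the $x_i$ independently, from $\nu^{\otimes L}$ for light $i$ and uniformly for heavy $i$.

Each $j\in C$ is given exactly $d$ \emph{inputs}.
They are the labels of the light members of $T_j$, supplemented by independent draws from $\nu^{\otimes L}$ that are used for $j$ alone.
Applying the block experiment to these inputs in each of the $L$ positions gives sets $Q_{j1},\ldots,Q_{jL}$.
The auxiliary random choices for different $j$, here and below, are independent.

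Call $j$ \emph{typical} if each of its inputs has its $t$th block in $Q_{jt}$ for at most $(1+2\varepsilon)wL/M$ positions $t$.
For a given input this count is binomial, with mean at most $(1+\varepsilon)wL/M$ by Lemma \ref{Lem: block}(a).
The Chernoff bound and (\ref{Eq: sizes}) give
\begin{align}\label{Eq: typical}
\Pr(j\text{ is not typical})\leq d\exp\{-\varepsilon^2wL/(3M)\}\leq dn^{-4/d}.
\end{align}

If $j$ is not typical, draw $y_j$ uniformly from $Q_{j1}\times\cdots\times Q_{jL}$.
If $j$ is typical, draw $y_j$ from the same distribution conditioned on the event that
\begin{align}\label{Eq: agree}
y_j\text{ agrees with each input in at most }(1+3\varepsilon)L/M\text{ blocks}.
\end{align}
Given the inputs and the sets $Q_{jt}$ of a typical $j$, the unconditioned number of agreements with an input is binomial with mean at most $(1+2\varepsilon)L/M$.
By Chebyshev's inequality, the event (\ref{Eq: agree}) then has probability at least $1-2dM/(\varepsilon^2L)\geq1/2$.
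So the conditioning at most doubles the probability of any event concerning $y_j$ and its inputs.

By Lemma \ref{Lem: block}(b), each $x_i$ takes any given value with probability at most $\omega$.
Each $y_j$, and the sum of $y_j$ with any one of its inputs, takes any given value with probability at most $2\omega$.

\medskip
\noindent\textbf{Step 2: the prescribed sums are rare.}
Let $z$ be a fixed vector with at most $(1+3\varepsilon)L/M$ zero blocks.
It has at least $(1-2/M)L$ nonzero blocks.
Let $l\in C$, and let $u\notin T_l$ be light.
Then $x_u$ and $y_l$ are independent, and Lemma \ref{Lem: block}(c) gives
\begin{align*}
\Pr(x_u+y_l=z)
&\leq\frac2S\exp\Big[\frac LM\big\{(1+3\varepsilon)\ln(1+\gamma)-(1-\varepsilon)\gamma\big\}\Big]\\
&\leq\frac2S\exp\Big[-\frac LM\{\varphi(\gamma)-4\varepsilon\}\Big].
\end{align*}
Because $\varphi(\gamma)>0.06$, we have $\varphi(\gamma)-4\varepsilon\geq(1-70\varepsilon)\varphi(\gamma)$.
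Together with (\ref{Eq: gamma}), this yields
\begin{align}\label{Eq: rare}
\Pr(x_u+y_l=z)\leq2S^{-1-\kappa}.
\end{align}

\medskip
\noindent\textbf{Step 3: counting conflicts.}
For distinct $j,l\in C$, draw an arc $j\to l$ if
\begin{align}\label{Eq: arc}
x_i+y_j=x_u+y_l
\end{align}
for some $i\in T_j$ and $u\in P$ that are both light or both heavy.
Call $j$ \emph{exceptional} if more than $3d\Lambda$ arcs leave it.
We claim that
\begin{align}\label{Eq: exceptional}
\Pr(j\text{ is exceptional})=O(n^{-4/d}).
\end{align}

Fix $j$.
Condition on the labels of $T_j$ and on all auxiliary choices made for $j$, including $y_j$.
By (\ref{Eq: typical}), we may assume that $j$ is typical.
At most $dD$ conditional factors share a light conditioned factor with $j$.
Let $J$ consist of the other members of $C\setminus\{j\}$.
Their labels and inputs, and the labels $x_u$ with $u\notin T_j$, are jointly independent of the conditioning.

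Fix $i\in T_j$ and put $z=x_i+y_j$.
We count the solutions $(u,l)$ of (\ref{Eq: arc}) in which $l\in J$ and $u$ is of the same kind as $i$.
There are at most $2dn$ pairs for which $u\in T_j$ or $u$ is a light member of $T_l$.
By Step 1, each is a solution with probability at most $2\omega$.
Thus none of them is a solution, except with probability $O(n^{-3/4})$.

For each remaining pair, $x_u$ and $y_l$ are independent.
Let $I_{ul}$ indicate that $x_u+y_l=z$, and let $Z$ be the sum of these indicators.
If $i$ is light, (\ref{Eq: agree}) and (\ref{Eq: rare}) give $E(Z)\leq\Lambda$.
If $i$ is heavy, then $E(I_{ul})=1/S$ and there are at most $dn^2/D$ pairs, so again $E(Z)\leq\Lambda$ by (\ref{Eq: sizes}).

To bound the variance, fix one such pair $(u,l)$.
Let $U$ consist of $u$ and the light members of $T_l$.
Call $l'$ \emph{near} if $l'=l$ or $T_{l'}$ contains a light member of $U$.
We have $|U|\leq d+1$, and at most $(d+2)D$ indices are near.
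For a second pair $(u',l')$ there are four cases.
\begin{enumerate}
\item[(i)] If $u'\notin U$ and $l'$ is not near, then $I_{u'l'}$ and $I_{ul}$ are independent.
\item[(ii)] If $u'\notin U$ and $l'$ is near, then $x_{u'}$ is independent of $(x_u,y_l,y_{l'})$.
Hence $E(I_{ul}I_{u'l'})\leq\omega E(I_{ul})$.
There are $O(nD)$ such pairs.
\item[(iii)] If $u'\in U$ and $l'$ is not near, then $y_{l'}$ is independent of $(x_u,y_l,x_{u'})$.
Hence $E(I_{ul}I_{u'l'})\leq2\omega E(I_{ul})$.
There are $O(n)$ such pairs.
\item[(iv)] If $u'\in U$ and $l'$ is near, we use $E(I_{ul}I_{u'l'})\leq E(I_{ul})$.
There are $O(D)$ such pairs.
\end{enumerate}
Since $n\omega\leq1$, it follows that $\var(Z)=O(D\Lambda)$.
Therefore
\[
\Pr(Z>2\Lambda)=O(D/\Lambda)=O(n^{-4/d}).
\]
Summing over $i\in T_j$, we find that at most $dD+2d\Lambda\leq3d\Lambda$ arcs leave $j$, except with probability $O(n^{-4/d})$.
This proves (\ref{Eq: exceptional}).

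The probability that three members of $P$ have the same label is at most $n^3\omega^2=o(1)$.
By (\ref{Eq: exceptional}) and Markov's inequality, we can fix an outcome with no such triple and with at most $n/D$ exceptional factors.

\medskip
\noindent\textbf{Step 4: removing the conflicts.}
Every nonempty set of nonexceptional factors contains one that has at most $6d\Lambda$ neighbours in the set, counting arcs in both directions.
These factors can thus be coloured with at most $6d\Lambda+1$ colours so that no arc joins two of the same colour.

Now give new labels to the exceptional factors, one at a time.
If the new $y_j$ is uniform, the expected number of earlier exceptional factors joined to $j$ by an arc in either direction is at most
\[
2\cdot\frac nD\cdot\frac{dn}{S}\leq\Lambda .
\]
Choose $y_j$ so that this number is at most $\Lambda$.
The exceptional factors can then be coloured in the same order with at most $\Lambda+1$ further colours.
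In total at most $9d\Lambda$ colours are used, and no arc joins two factors of the same colour.

Finally, append three groups of coordinates to the labels.
The first records the colour of $j\in C$ in binary and is zero on $P$.
The second is one bit recording whether $i\in P$ is heavy.
The third is one bit that distinguishes two members of $P$ with the same label.
Both bits are zero on $C$.
The extended $x_i$ are distinct.

Suppose that $x_i+y_j=x_u+y_l$ holds for the extended labels, with $i\in T_j$.
Then $j$ and $l$ have the same colour, and $i$ and $u$ are of the same kind.
If $j\neq l$, there would be an arc $j\to l$.
Hence $j=l$, and then $i=u$.
By Lemma \ref{Lem: labels}, there is a clear design with
\begin{align*}
N\leq4\cdot S\cdot18d\Lambda\cdot4=O(n^2S^{-\kappa})=O\big(n^{2-(2-\varepsilon)\kappa}\big).
\end{align*}
Since $(2-\varepsilon)\kappa\geq(2-143\varepsilon)/d>(2-\delta)/d$, the theorem follows.
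\qed

\section{Nonregular designs of nearly linear size}\label{Sec: nonregular}
Estimable coefficients have linearly independent columns.
Any design that estimates the effects of interest therefore has at least $n+\sum_j|T_j|$ runs.
For the structures used in Theorem \ref{Thm: lower}(a) and (b), this is of order $dn$.
We now show that nonregular designs come within a factor $n^{o(1)}$ of this size.
For comparison, an $N$-run design in which the effects of interest were clear would estimate each of them with variance $\sigma^2/N$.

\begin{thm}\label{Thm: nonregular}
For every $\varepsilon>0$ there are $c$ and $n_0$ with the following property.
For $n\geq n_0$ and any $d$, every conditioning structure of order $d$ on $n$ factors has a two-level design with
$N\leq dn\exp(c\sqrt{\ln n})$ runs and linear estimators, unbiased under (\ref{Eq: model}), such that
\begin{align*}
\var(\widehat\theta_i)\leq(1+\varepsilon)\frac{\sigma^2}{N}\quad(1\leq i\leq n),\qquad
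\var(\widehat\beta_{j|i\pm})\leq(1+\varepsilon)\frac{d+1}{2}\,\frac{\sigma^2}{N}\quad(i\in T_j).
\end{align*}
\end{thm}
\begin{proof}
First let $d=1$.
The prescribed pairs form disjoint stars with centres in $P$ and leaves in $C$.
A centre may have no leaves.
Since the reciprocals of the odd squares sum to $\pi^2/8$, we can fix an odd $K$ such that
\begin{align}\label{Eq: K}
\frac{8}{\pi^2}\big(1+3^{-2}+\cdots+K^{-2}\big)\geq(1+\varepsilon)^{-1/2}.
\end{align}
Let $\mathcal K$ be the set of odd integers in $[-K,K]$.
Put $p=2^{\lceil\sqrt{\ln n}\rceil}$ and $B=\lfloor p/(3K)\rfloor$.
Let $k$ be the least integer with $B^k\geq np^4$.
For large $n$, we have $k=O(\sqrt{\ln n})$, $k<p$ and
\[
N_0:=p^{k+4}\leq(6K)^k\,np^9\leq n\exp(c\sqrt{\ln n}).
\]

\emph{Labels.}
A star has class $h$ if $h$ is the least nonnegative integer such that the star has at most $p^h$ leaves.
Then $h\leq k$, and there are at most $np^{1-h}$ stars of class $h$.
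The squared norm takes at most $kB^2$ values on $\{0,\ldots,B-1\}^{k-h}$.
Some sphere therefore contains at least $B^{k-h}/(kB^2)\geq np^{1-h}$ points of this box.
Assign distinct points $s_i$ of that sphere to the centres of class $h$.
Assign distinct vectors $e_j\in\Z_p^h$ to the leaves of each such star.
For a centre $i$ and its leaf $j$, define
\begin{align*}
a_i=(s_i,0_h,h,0),\qquad a_j=(2s_i,e_j,0,h)\qquad\text{in }\Z_p^{k+2}.
\end{align*}
Different centres have different labels, and so do different leaves.

Let $j$ be a leaf of $i$, and let $u\in P$, $l\in C$ and $\alpha,\alpha'\in\mathcal K$.
We claim that
\begin{align}\label{Eq: sphere}
\alpha(a_u-a_i)+\alpha'(a_l-a_j)=0\quad\Longrightarrow\quad(u,l)=(i,j).
\end{align}
Odd integers are units modulo $p$.
The last two coordinates thus show that $u$ and $l$ belong to stars of the same class as $i$, and the preceding $h$ coordinates give $e_l=e_j$.
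Let $v$ be the centre of $l$.
The first $k-h$ coordinates give
\[
\alpha(s_u-s_i)+2\alpha'(s_v-s_i)\equiv0\pmod p .
\]
Each entry on the left is less than $p$ in absolute value, so the equation holds over the integers.
The numbers $\alpha$, $2\alpha'$ and $\alpha+2\alpha'$ are nonzero.
Hence $s_u,s_v,s_i$ are either all equal, or distinct and collinear.
A sphere contains no three collinear points.
So $u=v=i$ and $l=j$, which proves (\ref{Eq: sphere}).

\emph{The design.}
Let $f:\Z_p\to\{-1,1\}$ equal $1$ on $\{0,\ldots,p/2-1\}$ and $-1$ elsewhere.
Index the $N_0$ runs by $(t,\eta,\zeta)\in\Z_p^{k+2}\times\Z_p\times\Z_p$, and set
\begin{align}\label{Eq: design}
\xi_i=f(a_i\cdot t+\eta)\quad(i\in P),\qquad
\xi_j=f(a_j\cdot t+\zeta)\quad(j\in C).
\end{align}
The Fourier coefficients $\widehat f(\alpha)=p^{-1}\sum_xf(x)e^{-2\pi\mathrm i\alpha x/p}$ satisfy
\[
|\widehat f(\alpha)|=\frac{2}{p|\sin(\pi\alpha/p)|}\geq\frac{2}{\pi|\alpha|}\qquad(\alpha\in\mathcal K).
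\]
The truncation $f_K(x)=\sum_{\alpha\in\mathcal K}\widehat f(\alpha)e^{2\pi\mathrm i\alpha x/p}$ is real.
Its mean square is $\tau=\sum_{\alpha\in\mathcal K}|\widehat f(\alpha)|^2$, and $(1+\varepsilon)^{-1/2}\leq\tau\leq1$ by (\ref{Eq: K}).
Define weights $g_1,\ldots,g_n$ on the runs as in (\ref{Eq: design}), with $f_K$ in place of $f$.
Write $\langle\cdot\rangle$ for the average over the runs and $\boldsymbol y$ for the observations.
Our estimators are
\begin{align*}
\widehat\theta_v=\tau^{-1}\langle g_v\boldsymbol y\rangle\quad(1\leq v\leq n),\qquad
\widehat\theta_{ij}=\tau^{-2}\langle g_ig_j\boldsymbol y\rangle\quad(i\in T_j).
\end{align*}

\emph{Unbiasedness and variances.}
Adding $p/2$ to $\eta$ reverses the signs of $\xi_i$ and $g_i$ for all $i\in P$, and leaves the others unchanged.
Adding $p/2$ to $\zeta$ does the same for $C$.
Hence $g_v$ is orthogonal to every column of the model matrix, except possibly the main effects in the same part as $v$.
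For $u$ in that part,
\[
\langle g_v\xi_u\rangle=\sum_{\alpha\in\mathcal K}|\widehat f(\alpha)|^2\,\mathbf 1\{\alpha(a_u-a_v)=0\}=\tau\,\mathbf 1\{u=v\}.
\]
Likewise, $g_ig_j$ is orthogonal to every column, except possibly the $\xi_u\xi_l$ with $u\in P$ and $l\in C$.
Averaging first over $\eta$ and $\zeta$, and then over $t$, we get
\[
\langle g_ig_j\xi_u\xi_l\rangle
=\sum_{\alpha,\alpha'\in\mathcal K}|\widehat f(\alpha)|^2|\widehat f(\alpha')|^2\,
\mathbf 1\{\alpha(a_u-a_i)+\alpha'(a_l-a_j)=0\}.
\]
By (\ref{Eq: sphere}), this equals $\tau^2$ if $(u,l)=(i,j)$ and zero otherwise.
Both estimators are therefore unbiased.
Moreover, $\langle g_v^2\rangle=\tau$, $\langle g_i^2g_j^2\rangle=\tau^2$ and $\langle g_ig_j^2\rangle=0$.
So each estimator has variance at most $(1+\varepsilon)\sigma^2/N_0$, and $\widehat\theta_j$ and $\widehat\theta_{ij}$ are uncorrelated.

\emph{General $d$.}
Order each $T_j$.
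For $q=1,\ldots,d$, form a structure of order one by keeping only the $q$th member of each $T_j$.
If $|T_j|<q$, treat $F_j$ as a traditional factor in this structure.
Stack the $d$ resulting designs, so that $N=dN_0$.
Estimate $\theta_{ij}$ from the part in which that pair is prescribed, and estimate $\theta_v$ by the average of its $d$ estimators.
The variances are at most $(1+\varepsilon)d\sigma^2/N$ and $(1+\varepsilon)\sigma^2/N$, respectively.
The estimators $\widehat\theta_j$ and $\widehat\theta_{ij}$ remain uncorrelated.
Taking $\widehat\beta_{j|i\pm}=(\widehat\theta_j\pm\widehat\theta_{ij})/\sqrt2$ completes the proof.
\end{proof}

Consider $d=\lceil\ln n\rceil$, with half of the factors conditional.
For almost every such structure, a regular design needs order $n^2$ runs merely to make the conditional main effects estimable.
Theorem \ref{Thm: nonregular} estimates all of them in $n^{1+o(1)}$ runs, with variances inflated by a factor $O(\ln n)$.

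\section{Concluding remarks}\label{Sec: remarks}
The bounds (\ref{Eq: main}) determine the exponent of $R(n,d)$ up to $o(1/d)$ as $d$ grows.
They do not determine it for each fixed $d$, and the exponent $2d/(d+1)$ is not always attained.
For $n/2$ disjoint pairs, the triples $(b_i,b_j,b_i+b_j)$ of a clear design form a tri-colored sum-free set in $\F_2^r$.
Such a set has at most $3(1.89)^r$ members \citep[Theorem 4.14]{BCCGNSU17}, so $R(n,1)\geq n^{1.088}$ for large $n$.

The proof of Theorem \ref{Thm: nonregular} applies to any graph of prescribed interactions that is a union of $d$ star forests.
It therefore allows a factor to be both conditional and conditioned.
The proof of Theorem \ref{Thm: upper} does not, because it uses the independence of the inputs.

The designs of Theorem \ref{Thm: nonregular} achieve unbiasedness through their estimators, and they need not be orthogonal.
We do not know whether the factor $(d+1)/2$ can be removed at nearly linear run size.
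In particular, Theorem \ref{Thm: lower} has not been proved for all nonregular designs in which the effects of interest are orthogonal to the other effects.
Finally, the results are asymptotic, and neither construction has been tuned for small $n$.

\begin{thebibliography}{99}
\bibitem[Babai et~al.(1982)]{BCEGS82}
Babai, L., Chung, F.~R.~K., Erd\H{o}s, P., Graham, R.~L. and Spencer, J.~H. (1982).
On graphs which contain all sparse graphs.
\emph{Annals of Discrete Mathematics} \textbf{12}, 21--26.

\bibitem[Behrend(1946)]{Behrend46}
Behrend, F.~A. (1946).
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proceedings of the National Academy of Sciences} \textbf{32}, 331--332.

\bibitem[Blasiak et~al.(2017)]{BCCGNSU17}
Blasiak, J., Church, T., Cohn, H., Grochow, J.~A., Naslund, E., Sawin, W.~F. and Umans, C. (2017).
On cap sets and the group-theoretic approach to matrix multiplication.
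\emph{Discrete Analysis} 2017:3.

\bibitem[Bollob\'as and Pikhurko(2005)]{BP05}
Bollob\'as, B. and Pikhurko, O. (2005).
Integer sets with prescribed pairwise differences being distinct.
\emph{European Journal of Combinatorics} \textbf{26}, 607--616.

\bibitem[Chang(2019)]{Chang19}
Chang, M.-C. (2019).
An aberration criterion for conditional models.
arXiv preprint.

\bibitem[Gr\"omping(2012)]{Gromping12}
Gr\"omping, U. (2012).
Creating clear designs: a graph-based algorithm and a catalog of clear compromise plans.
\emph{IIE Transactions} \textbf{44}, 988--1001.

\bibitem[Ke et~al.(2005)]{KTW05}
Ke, W., Tang, B. and Wu, H. (2005).
Compromise plans with clear two-factor interactions.
\emph{Statistica Sinica} \textbf{15}, 709--715.

\bibitem[Mak and Wu(2019)]{MakWu19}
Mak, S. and Wu, C.~F.~J. (2019).
cmenet: a new method for bi-level variable selection of conditional main effects.
\emph{Journal of the American Statistical Association} \textbf{114}, 844--856.

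\bibitem[Mukerjee et~al.(2017)]{MWC17}
Mukerjee, R., Wu, C.~F.~J. and Chang, M.-C. (2017).
Two-level minimum aberration designs under a conditional model with a pair of conditional and conditioning factors.
\emph{Statistica Sinica} \textbf{27}, 997--1016.

\bibitem[Ruzsa(1991)]{Ruzsa91}
Ruzsa, I.~Z. (1991).
Arithmetic progressions in sumsets.
\emph{Acta Arithmetica} \textbf{60}, 191--202.

\bibitem[Su and Wu(2017)]{SuWu17}
Su, H. and Wu, C.~F.~J. (2017).
CME analysis: a new method for unraveling aliased effects in two-level fractional factorial experiments.
\emph{Journal of Quality Technology} \textbf{49}, 1--10.

\bibitem[Tang et~al.(2002)]{TMIW02}
Tang, B., Ma, F., Ingram, D. and Wang, H. (2002).
Bounds on the maximum number of clear two-factor interactions for $2^{m-p}$ designs of resolution III and IV.
\emph{Canadian Journal of Statistics} \textbf{30}, 127--136.

\bibitem[Wu(2015)]{Wu15}
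Wu, C.~F.~J. (2015).
Post-Fisherian experimentation: from physical to virtual.
\emph{Journal of the American Statistical Association} \textbf{110}, 612--620.

\bibitem[Wu and Chen(1992)]{WuChen92}
Wu, C.~F.~J. and Chen, Y. (1992).
A graph-aided method for planning two-level experiments when certain interactions are important.
\emph{Technometrics} \textbf{34}, 162--175.

\bibitem[Yekhanin(2026)]{Yekhanin26}
Yekhanin, S. (2026).
Nonlinear fixed-distance codes via real lifts of moment configurations.
arXiv:2610.19960.
\end{thebibliography}
\end{document}
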